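# Minimax estimation of a positive definite pair interaction from a dense Gibbs point pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-parametric estimators of the interaction function of a Gibbs point process have been analysed with the intensity held fixed. We study how the attainable accuracy depends jointly on the window volume $V$ and the intensity $\rho\ge1$. The pair potential is non-negative, has a known finite range and has Hölder smoothness $s>d$. If it is positive definite, the pointwise minimax rate is
$$\max\{(\rho^2V)^{-s/(2s+d)},\,V^{-1/2}\}$$
whenever $V\ge\rho^\gamma$, where $\gamma$ is explicit and tends to $0$ as $s\to\infty$. On a subclass defined by a Fourier lower bound, with $s>3d$, no relation between $V$ and $\rho$ is needed. By contrast, for every non-zero positive definite potential, estimators built on isolated points need a volume of at least $e^{c\rho^2}$. Positive definiteness cannot simply be dropped: in dimension one we exhibit two smooth repulsive potentials that no method can distinguish in a window shorter than $e^{c\rho}$.

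**keywords:** Georgii-Nguyen-Zessin formula, high intensity, minimax rate, non-parametric estimation, pairwise interaction point process, Papangelou conditional intensity, positive definite potential

## 1 Introduction

Pairwise interaction point processes are a basic model for regular patterns in ecology, forestry and the physics of fluids. Such a process is specified by an activity $\beta$ and an interaction function $G=e^{-g}$. The central statistical problem is to recover $G$ from one realization.

Diggle, Gates and Stibbard [12] proposed a non-parametric estimator based on the Percus-Yevick approximation. Ba, Coeurjolly and Cuevas-Pacheco [2] proved consistency and asymptotic normality of a pseudolikelihood series estimator. Our starting point is the paper [1], which extends the approach of Coeurjolly and Morsli [8] and estimates $\beta G$ by a ratio of counts of isolated pairs and isolated points; see also Morsli [19]. Minimax rates for the structure factor at unit intensity were obtained by Mastrilli [18].

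These works keep the model fixed while the window grows. They do not say how large the window must be when each point has many neighbours. The issue is especially visible in [1], which assumes a lower bound on the density of isolated points, whereas a dense pattern has almost none. High density is also regarded as the difficult case in the physics literature (Coquand, Paolino and Berthier [10]). For Ising models, the required sample size can grow exponentially with the total interaction at a site (Santhanam and Wainwright [20]). Yet a dense pattern contains about $\rho^2V$ interacting pairs, so density might also help.

We show that both effects occur. For positive definite potentials, under the conditions of Section 4, the effective sample size is $\rho^2V$ until $\rho$ reaches $V^{d/(4s)}$. Beyond that value the error stays at order $V^{-1/2}$, so no estimator is consistent in a fixed window. For general repulsive potentials on the line, exponentially long windows can be necessary. To our knowledge these are the first matching bounds for this problem that track the intensity.

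The positive definite class is suggested by the mean-field criterion of Likos, Lang, Watzlawek and Löwen [17], which predicts that these potentials do not form clusters at high density. Our estimator is a ratio, as in [1], but it uses typical pairs instead of isolated ones. It can be viewed as a version of the test-particle insertion method of Stones, Dullens and Aarts [21], with a bias correction of the kind used in Chernozhukov et al. [6].

Section 2 fixes notation and Section 3 describes the model. Section 4 defines the estimator and states the results, which are proved in Section 5.

## 2 Generic notation and basic tools

We identify a locally finite set $\mathbf x\subset\mathbb R^d$ with its counting measure, and write $\langle f,\mathbf x\rangle=\sum_{v\in\mathbf x}f(v)$ and $f*\mathbf x(u)=\sum_{v\in\mathbf x}f(u-v)$. The origin is $o$, the Fourier transform is $\mathcal F$, and $\langle k\rangle=(1+\|k\|^2)^{1/2}$. The Hölder and $L^2$-Sobolev spaces are denoted by $C^s$ and $H^a$.

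A point process $X$ has Papangelou conditional intensity $\lambda$ if the Georgii-Nguyen-Zessin (GNZ) formula
$$E\sum_{u\in X}h(u,X\setminus u)=E\int h(u,X)\lambda(u,X)\,du\tag{2.1}$$
holds for all measurable $h\ge0$. Iterating it gives the formula for tuples of distinct points. For pairs, the weight is $\lambda_2(u,v,\mathbf x)=\lambda(u,\mathbf x)\lambda(v,\mathbf x\cup u)$. A stationary process has intensity $\bar\rho=E\lambda(o,X)$ and second-order product density $\rho_2(t)=E\lambda_2(o,t,X)$. We put $\nu=X-\bar\rho\,du$.

## 3 Model

We take the interaction range as the unit of length. Fix $s>d$ and $M>0$. Let $\mathcal G$ be the set of even functions $g\ge0$ that vanish outside the unit ball and satisfy $\|g\|_{C^s}\le M$. The model is
$$\lambda(u,\mathbf x)=\beta\exp(-g*\mathbf x(u)),\qquad G=e^{-g}.\tag{3.1}$$
We consider two conditions on $g\in\mathcal G$.

**Condition $\mathcal P$:** $\mathcal Fg\ge0$.

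**Condition $\mathcal E(a,c_0)$:** $\mathcal F(1-G)(k)\ge c_0\langle k\rangle^{-2a}$ for all $k$, where $c_0>0$ and $(s+d)/2<a<s$.

The second condition implies the first, because $g=\sum_{l\ge1}(1-G)^l/l$. Section 5.4 constructs examples.

For $\rho\ge1$, let $\mathcal M_+(\rho)$ be the set of all stationary Gibbs laws (3.1), with any activity, that satisfy Condition $\mathcal P$ and have $\bar\rho\in[\rho/2,2\rho]$. No ergodicity, mixing or uniqueness is assumed. Let $\mathcal M_a(\rho)$ be the subset that satisfies Condition $\mathcal E(a,c_0)$.

Since $\lambda\le\beta$, these processes are dominated by Poisson processes. We use one standard consequence (see [11] for the compactness argument). For a fixed potential and bounded activities, the Gibbs laws on tori of growing side have subsequences that converge to stationary Gibbs laws. The convergence holds for all local events and for exponential moments of bounded local linear statistics.

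## 4 Main results

We observe $X$ in a cube $\Lambda$ of side $L\ge5$ and volume $V=L^d$. Put
$$r=\max\{(\rho^2V)^{-s/(2s+d)},\,V^{-1/2}\},\qquad b=1/\lceil r^{-1/s}\rceil .$$

Place $m=\lfloor L/5\rfloor^d$ non-overlapping cubes $B_j^+$ of side $5$ in $\Lambda$. Let $S_j\subset B_j$ be the concentric cubes of sides $1$ and $3$, and let $N_j(\mathbf x)=\mathbf x(B_j^+)$. Fix a constant $A\ge4$, and put $n=A\rho+1$ and $\kappa=(A+2+3^d)^{-1}$. Independent fair coins assign each index $j$ to $J_0$ or $J_1$.

*First step.* We estimate $y=\lambda/\rho$ by logistic regression, as in Baddeley et al. [3], using at most one observation per block. Each $j\in J_0$ independently yields at most one labelled triple:

- for each $u\in X\cap B_j$ with $N_j(X\setminus u)\le n$, the triple $(u,X\setminus u,1)$ is chosen with probability $\kappa/\rho$;
- if $N_j(X)\le n$, the triple $(u,X,0)$ is chosen with probability $\kappa\,du$, for $u\in B_j$.

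Configurations are restricted to $B_j^+$ here, and the probabilities sum to at most one. For $\theta=(\mu,g')\in\mathbb R\times\mathcal G$, let $y_\theta(u,\mathbf x)=\rho^{-1}e^{\mu-g'*\mathbf x(u)}$. Let $\tilde\theta$ maximize
$$\prod_{\text{triples }(u,\mathbf x,l)}\frac{y_\theta(u,\mathbf x)^l}{1+y_\theta(u,\mathbf x)}$$
over a finite net $\Theta$, specified in Section 5.2. Write $\tilde y=y_{\tilde\theta}$.

*Second step.* For $u\in B_j$, put
$$w(u,\mathbf x)=\mathbb 1\{N_j(\mathbf x)\le A\rho,\ \tilde y(u,\mathbf x)\le A\},\qquad\tilde z=w\tilde y .$$
Define a measure $H_j$ and a function $F_j$ on $[-1,1]^d$ by
$$H_j(f)=\frac1{\rho^2}\sum^{\ne}_{u\in X\cap S_j,\ v\in X}f(v-u)\,w(u,X\setminus\{u,v\})\,w(v,X\setminus\{u,v\}),\tag{4.1}$$
$$\begin{aligned}F_j(t)={}&\frac1\rho\sum_{u\in X\cap S_j}w(u,X\setminus u)\,\tilde z(u+t,X\setminus u)\\&+\frac1\rho\sum_{v\in X\cap(S_j+t)}\tilde z(v-t,X\setminus v)\,w(v,X\setminus v)-\int_{S_j}\tilde z(u,X)\,\tilde z(u+t,X)\,du.\end{aligned}\tag{4.2}$$
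The three terms in (4.2) are arranged so that the error of the first step cancels to first order.

Let $H=m^{-1}\sum_{j\in J_1}H_j$ and $F=m^{-1}\sum_{j\in J_1}F_j$. Partition $[-1,1]^d$ into cubes $Q$ of side $b$. On each $Q$, let $p_Q$ be the polynomial of degree less than $s$ that solves
$$\int_Qp_Q\,\varphi\,F\,dt=H(\varphi\mathbb 1_Q)\quad\text{for all polynomials $\varphi$ of degree less than }s,\tag{4.3}$$
with $p_Q=0$ if the system is singular. The estimator $\widehat G$ equals $p_Q$ on $Q$, clipped to $[0,1]$.

Set
$$\gamma=\frac{2s+4d}{s-d}\quad\text{if }d<s\le2d,\qquad\gamma=\frac{4sd}{2s^2-3sd-d^2}\quad\text{if }s>2d .$$
Then $\gamma<1$ for $s\ge4d$, and $\gamma\sim2d/s$ as $s\to\infty$.

**Theorem 4.1.** *For each $\delta>0$ there are $A$ and $C$, depending only on $d,s,M,\delta$, with the following property. If $\rho\ge1$ and $V\ge\rho^\gamma$, then for every $P\in\mathcal M_+(\rho)$ and every $t\in[-1,1]^d$,*
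$$P\big(|\widehat G(t)-G(t)|>Cr\big)\le\delta,\qquad P\big(\|\widehat G-G\|_\infty>Cr\sqrt{\log V}\big)\le\delta.\tag{4.4}$$

Under the stronger condition, the window needed for a given accuracy stays bounded as the activity tends to infinity.

**Theorem 4.2.** *Let $(s+d)/2<a\le s-d$, which requires $s>3d$. Then (4.4) holds on $\mathcal M_a(\rho)$ for all $\rho\ge1$ and all $V\ge5^d$. The constant $C$ now also depends on $a$ and $c_0$.*

The pointwise rate cannot be improved.

**Theorem 4.3.** *Let $(s+d)/2<a<s$, let $c_0$ be small enough in terms of $d,s,a,M$, and let $\|t\|<1$. There is $c>0$ such that, for all $\rho\ge1$, all $V\ge5^d$ and every possibly randomized estimator $T$ based on $X\cap\Lambda$,*
$$\sup_{P\in\mathcal M_a(\rho)}P\big(|T-G(t)|\ge cr\big)\ge\tfrac14 .$$
*The bound therefore also holds on $\mathcal M_+(\rho)$. It remains true if the intensity is known to equal $\rho$.*

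The two terms of $r$ cross at $\rho=V^{d/(4s)}$. For $s>2d$, the range of Theorem 4.1 includes both sides of this crossing.

Call a point isolated if no other point lies within distance $1$. The estimator of [1] is identically zero when $\Lambda$ contains no isolated point.

**Proposition 1.** *Let $g\in\mathcal G$ satisfy Condition $\mathcal P$, with $g\not\equiv0$. There are $c,C>0$, depending on $g$, such that under every law in $\mathcal M_+(\rho)$ with potential $g$, the window contains an isolated point with probability at most $CVe^{-c\rho^2}$.*

Without positive definiteness, every method can fail.

**Theorem 4.4.** *Let $d=1$. There are even, non-negative, infinitely differentiable potentials $g_0,g_1$, supported in $[-1,1]$ and with $g_1(\frac12)=g_0(\frac12)+1$, for which the following holds. For all large $\rho$ they admit stationary Gibbs laws with intensities in $[\rho/2,2\rho]$ whose restrictions to $\Lambda$ are within $CVe^{-\rho/60}$ in total variation.*

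We do not know whether the condition $V\ge\rho^\gamma$ can be removed from Theorem 4.1, or whether Theorem 4.4 extends to $d\ge2$. The estimator uses the parameters of the class, and we make no claim about its computational cost.

## 5 Proofs

Constants $c,C$ may change from line to line. They never depend on $\rho$, $\beta$, $V$ or the size of a torus.

### 5.1 Estimates that hold at every activity

The first lemma shows that the conditional intensity at a typical location is comparable to the intensity. It takes the place of the lower bound on empty-space probabilities assumed in [1].

**Lemma 1.** *Under Condition $\mathcal P$, the variable $Y=\lambda(o,X)/\bar\rho$ of any stationary Gibbs process satisfies*
$$E[(Y-1)\log Y]\le g(o).$$
*Moreover, $0\le\bar\rho\int g-\log(\beta/\bar\rho)\le g(o)$.*

*Proof.* We have $EY=1$ and $\log Y=\log(\beta/\bar\rho)-\langle g,X\rangle$. By (2.1),
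$$E[(Y-1)\log Y]=\bar\rho\int g-\bar\rho^{-1}\int g\rho_2 .$$
Positive definiteness gives $E\iint_{\Delta^2}g(u-v)\,\nu(du)\nu(dv)\ge0$ for every cube $\Delta$. Dividing by $|\Delta|$ and letting $\Delta$ grow yields
$$\bar\rho\,g(o)+\int g\,(\rho_2-\bar\rho^2)\ge0,$$
which is the first claim. By Jensen's inequality, $E[Y\log Y]\ge0$ and $E\log Y\le0$. Hence $0\le-E\log Y\le g(o)$, which is the second claim. ∎

Now consider the model on a torus $\mathbb T$ of side at least $5$, and allow a bounded positive activity function $\beta(u)$. Put $q=1-G$ and
$$D_u\Phi(\mathbf x)=\Phi(\mathbf x\cup u)-\Phi(\mathbf x),\qquad(\xi,\xi')_\lambda=E\int\xi\xi'\lambda\,du .$$
Call a function $\xi(u,\mathbf x)$ or $f(\mathbf x)$ admissible if it is bounded and vanishes when the number of points $N=\mathbf x(\mathbb T)$ is large. Suppressing the argument $X$, define
$$\mathcal A(\xi)=E\int\xi^2\lambda+E\iint(D_v\xi(u))^2\lambda_2(u,v)+E\iint q(u-v)\,(\lambda\xi)(u)\,(\lambda\xi)(v).$$

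The next lemma is a variational form, in the manner of Helffer and Sjöstrand [15], of the coercivity identity of Kondratiev, Kuna and Ohlerich [16].

**Lemma 2.** *If $\Phi$ is bounded by a polynomial in $N$, then*
$$\operatorname{Var}\Phi=\sup_{\xi\ \mathrm{admissible}}\{2(D\Phi,\xi)_\lambda-\mathcal A(\xi)\}.$$

*Proof.* Let $I(\xi)=\sum_{u\in X}\xi(u,X\setminus u)-\int\xi\lambda$. The GNZ formula gives $\operatorname{Cov}(\Phi,I(\xi))=(D\Phi,\xi)_\lambda$. It also gives the variance formula for innovations [9]: $EI(\xi)^2$ equals $\mathcal A(\xi)$ with $(D_v\xi(u))^2$ replaced by $D_v\xi(u)D_u\xi(v)$. Thus $EI(\xi)^2\le\mathcal A(\xi)$, with equality when $\xi=Df$. It suffices to show that the variables $I(Df)$, with $f$ admissible, are dense among the centred square-integrable variables.

Let $\Psi\in L^2$ be orthogonal to all of them, and put $\eta=(1-N/l)_+$. The map $f\mapsto I(Df)$ is $L^2$-bounded on functions supported in $\{N\le l\}$. Hence $(D\Psi,D(\eta^2\Psi))_\lambda=0$. Expanding the differences gives
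$$\|D(\eta\Psi)\|_\lambda^2=E\int\Psi(X)\Psi(X\cup u)(D_u\eta)^2\lambda\,du\le\frac{l+\int\beta}{2l^2}\,E\Psi^2 .$$
Let $l\to\infty$. Fatou's lemma gives $D\Psi=0$ almost everywhere, so $\Psi$ is constant. ∎

Assume Condition $\mathcal E(a,c_0)$, so that all three terms of $\mathcal A$ are non-negative. Keeping only the first or only the third gives
$$\operatorname{Var}\Phi\le\|D\Phi\|_\lambda^2,\qquad\operatorname{Var}\Phi\le c_0^{-1}E\|D_\cdot\Phi\|^2_{H^a(\mathbb T)}.\tag{5.1}$$
The first of these is the Poincaré inequality of [16].

Let $f$ be bounded and supported in a ball of radius one. Tilting the law by $e^{\tau\langle f,X\rangle}$ changes only the activity function. So (5.1) bounds the second derivative of $\tau\mapsto\log Ee^{\tau\langle f,X\rangle}$ by $C\|f\|_{H^a}^2$. For constant activity we obtain
$$\log Ee^{\langle f,\nu\rangle}\le C\|f\|_{H^a}^2,\qquad EY^2\le C,\qquad\rho_2\le C\bar\rho^2.\tag{5.2}$$
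The second bound uses $\|g\|_{H^a}\le C$ and $Y=e^{-\langle g,\nu\rangle}/Ee^{-\langle g,\nu\rangle}\le e^{-\langle g,\nu\rangle}$. The third follows by Cauchy-Schwarz.

Göbel et al. [14, Corollary 1.3] prove that a repulsive, exponentially decaying potential with $\mathcal F(1-G)\ge0$ has a unique Gibbs law at every activity. Every law in $\mathcal M_a(\rho)$ is therefore a limit of torus laws, and it satisfies (5.2).

### 5.2 The first step of the estimator

Let $\mathcal O$ be the $\sigma$-algebra generated by $X\setminus\bigcup_jB_j$. As in Besag's coding method [5], the configurations $X\cap B_j^+$ are independent given $\mathcal O$. Their conditional laws $P_j$ satisfy the GNZ formula for points in $B_j$. Write $E_j$ for integration against $P_j$, with $\tilde\theta$ held fixed. Define
$$\mathcal L_j(\theta)=E_j\int_{B_j}\mathbb 1\{N_j\le n\}\frac{(y-y_\theta)^2}{(1+y)(1+y_\theta)^2}\,du,\qquad\mathcal L_j=\mathcal L_j(\tilde\theta),\qquad\mathcal L=\frac1m\sum_{j=1}^m\mathcal L_j .$$

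**Lemma 3.** *Under the assumptions of Theorem 4.1 or Theorem 4.2, the net $\Theta$ can be chosen so that*
$$E[\mathcal L\,\mathbb 1_{\Omega_0}]\le Crb^d$$
*for an event $\Omega_0\in\mathcal O$ of probability at least $1-CV^{-2}$.*

*Proof.* We use the argument of Barron and Cover [4], with an $\mathcal O$-measurable net. Given $\mathcal O$, and averaging over the coin, block $j$ produces the triple $(u,\mathbf x,l)$ with law
$$\tfrac\kappa2\,\mathbb 1\{N_j(\mathbf x)\le n\}\,y(u,\mathbf x)^l\,du\,P_j(d\mathbf x).$$
So the label has conditional odds $y$.

Let $R_\theta$ be the logistic likelihood at $\theta$ divided by its value at the true parameter. The Hellinger affinity of Bernoulli laws with means $\pi,\pi'$ is at most $1-(\pi-\pi')^2/2$. Hence
$$E\Big[\sum_{\theta\in\Theta}R_\theta^{1/2}\exp\Big(\frac\kappa4\sum_j\mathcal L_j(\theta)\Big)\Bigm|\mathcal O\Big]\le|\Theta|.$$
Keep the term $\tilde\theta$, apply Jensen's inequality, and use $R_{\tilde\theta}\ge R_\theta$. Bernoulli laws whose log-odds differ by $x$ have Kullback-Leibler divergence at most $x^2/8$. This gives
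$$E[\mathcal L\mid\mathcal O]\le\frac Cm\Big(\log|\Theta|+\min_{\theta\in\Theta}\sum_jE_j\int_{B_j}\mathbb 1\{N_j\le n\}(1+y)\log^2\frac{y_\theta}y\Big).\tag{5.3}$$

The class $\mathcal G$ has $\varepsilon$-entropy $O(\varepsilon^{-d/s})$ in the uniform norm and $O(\varepsilon^{-d/(s-a)})$ in $H^a$ [13]. All nets below are taken inside $\mathcal G$.

*The case of Theorem 4.1.* Put $\varepsilon^2=(\rho^{2d}V^{-2s})^{1/(2s+d)}$. Comparing with each of the two terms of $r$ shows that $\varepsilon^2\le r^{1+d/s}$ whenever
$$V^{s-d}\ge\rho^{2s+4d}\qquad\text{or}\qquad V^{2s^2-3sd-d^2}\ge\rho^{4sd}.$$
One of these holds, since $V\ge\rho^\gamma$.

By Lemma 1, $|\log\beta|\le C\rho$. Let $\Theta$ be the product of an $\varepsilon$-net of this range and a uniform $(\varepsilon/\rho)$-net of $\mathcal G$. Then $\log|\Theta|\le C(\rho/\varepsilon)^{d/s}=CV\varepsilon^2$. Some $\theta\in\Theta$ has $|\log(y_\theta/y)|\le C\varepsilon$ on $\{N_j\le n\}$ for all $j$. As $Ey\le2$, (5.3) gives $E\mathcal L\le C\varepsilon^2\le Crb^d$.

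*The case of Theorem 4.2.* Put $\varepsilon=V^{-1/3}$. Since $s>3d$, again $\varepsilon^2\le r^{1+d/s}$. Let $\check\rho=\langle f_0,X\rangle$, where $f_0$ is a smooth probability density of fixed shape, supported in a small ball in $B_1^+\setminus B_1$. It has mean $\bar\rho$ and, by (5.2), bounded variance.

Let $\Theta$ consist of the pairs $(\mu,g')$ with $g'$ in an $\varepsilon$-net of $\mathcal G$ for the $H^a$ norm and
$$\mu-\log\rho-\check\rho\int g'\in\varepsilon\mathbb Z\cap[-V,V].$$
Since $s-a\ge d$, we have $\log|\Theta|\le CV\varepsilon^2$. Choose $g'$ in the net with $\|g'-g\|_{H^a}\le\varepsilon$. By Lemma 1,
$$\log\beta+\bar\rho\int(g'-g)=\log\rho+\check\rho\int g'+O(1+|\check\rho-\bar\rho|).$$
By Chebyshev's inequality, this number is within $\varepsilon$ of an allowed $\mu$ on an event $\Omega_0\in\mathcal O$ of probability at least $1-CV^{-2}$. For the corresponding $\theta$,
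$$|\log(y_\theta/y)|\le\varepsilon+|(g'-g)*\nu| .$$
By (5.2), the right side has fourth moment at most $C\varepsilon^4$, and $Ey^2\le C$. Cauchy-Schwarz and (5.3) complete the proof. ∎

### 5.3 Proof of Theorem 4.1 and Theorem 4.2

Because of the clipping, we may assume that $V$ is large. Let $\mathcal H$ be generated by $\mathcal O$, the coins and the data of the first step. Given $\mathcal H$, the blocks in $J_1$ are independent with laws $P_j$. Note that $|F_j|\le C$.

*Truncation.* Put $A'=2Ae^M$, $z=wy$ and $z'=z\,\mathbb 1\{y\le A'\}$. When $\tilde y\le A$, the fraction defining $\mathcal L_j$ is at least $c(y-\tilde y)^2$ if $y\le A'$, and at least $cy$ if $y>2A$. Therefore
$$E_j\int_{B_j}\Big[(z'-\tilde z)^2+(z-z')+y\,\mathbb 1\{N_j\le n,\ \tilde y\le A,\ y>2A\}\Big]du\le C\mathcal L_j.\tag{5.4}$$

Write $H_j=H_j'+H_j''$, where $H_j'$ keeps the pairs at both of whose points $y(\cdot,X\setminus\{u,v\})\le A'$. A pair counted by $H_j''$ has a point, say $u$, with
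$$N_j(X\setminus u)\le n,\qquad\tilde y(u,X\setminus u)\le A,\qquad y(u,X\setminus u)>2A .$$
Such a point has at most $n$ partners. By (2.1) and (5.4), the total mass of $H_j''$ satisfies
$$E_j\|H_j''\|\le C\mathcal L_j.\tag{5.5}$$

*Bias.* Put $K_j(t)=E_j\int_{S_j}z'(u)z'(u+t)\,du$. The GNZ formula gives $E_jH_j'(f)=\int fGK_j$. With $v=u+t$, it also gives
$$K_j(t)-E_jF_j(t)=E_j\int_{S_j}\Big[(z'-\tilde z)(u)\,(z'-\tilde z)(v)-(z-z')(u)\,\tilde z(v)-\tilde z(u)\,(z-z')(v)\Big]du .$$
By (5.4),
$$\sup_t|K_j(t)-E_jF_j(t)|\le C\mathcal L_j.\tag{5.6}$$

*Fluctuations.* On each $Q$, choose a basis of the polynomials of degree less than $s$ that is orthonormal for $b^{-d}dt$, and extend its elements by zero. They are uniformly bounded. For a basis element $\varphi$, put
$$Z_j(\varphi)=b^{-d}\Big(H_j'(\varphi)-\int\varphi GF_j\Big),\qquad\sigma^2=1+(\rho^2b^d)^{-1}.$$
Then $|E_jZ_j|\le C\mathcal L_j$ and $\sigma^2/m\le Cr^2$. We claim that, for every integer $p\ge2$,
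$$E_j|Z_j|^p\le C_p\,\sigma^{2(p-1)}.\tag{5.7}$$

Both points of a pair counted by $H_j'$ lie in
$$X'=\{u\in X\cap B_j:\lambda(u,X\setminus u)\le A'\rho\}.$$
Adding a point multiplies $\lambda$ by a factor in $[e^{-M},1]$. By the iterated GNZ formula, the $k$th product density of $X'$ is thus at most $C_k\rho^k$.

Expand the $p$th power of the number of pairs of $X'$ with displacement in $Q$. Group the terms according to which points coincide. Each pattern is a loopless multigraph with $p$ edges. Consider a connected component with $e$ edges and $k$ vertices, so that $2\le k\le e+1$. Integration along a spanning tree bounds its contribution by
$$C\rho^kb^{d(k-1)}\le C(\rho^2b^d)^{k-1}\le C(\rho^2b^d)^e\sigma^{2(e-1)} .$$
Multiplying over the components and dividing by $(\rho^2b^d)^p$ proves (5.7).

Let $\zeta(\varphi)=m^{-1}\sum_{j\in J_1}(Z_j-E_jZ_j)$. By (5.7), $E\zeta(\varphi)^2\le Cr^2$.

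For the maximum we use [7, Lemma 8]. It states that independent random vectors $Z_j\in\mathbb R^K$, with $K\ge2$, satisfy
$$E\max_i\Big|\sum_j(Z_{ji}-EZ_{ji})\Big|\le C\Big(\log K\,\max_i\sum_jEZ_{ji}^2\Big)^{1/2}+C\log K\,\big(E\max_{i,j}Z_{ji}^2\big)^{1/2}.$$
We apply it given $\mathcal H$, with $K\le CV$. By (5.7) with $p=8$, the last square root is at most $CV^{1/4}\sigma^2$. Since $r\le V^{-1/3}$,
$$E\max_\varphi|\zeta(\varphi)|\le Cr\sqrt{\log V}+CV^{1/4}r^2\log V\le Cr\sqrt{\log V}.\tag{5.8}$$

*Invertibility of (4.3).* Define
$$W=\frac1m\sum_{j=1}^mE_j\big|\{u\in B_j:N_j>A\rho\ \text{ or }\ y\notin[1/A,A/2]\}\big| .$$
Markov's inequality and Lemma 1 give $EW\le C(d,M)/\log A$. Fix $A$ so that $P(W>1/20)\le\delta/4$.

Outside the set appearing in $W$, the inequality $z'<1/A$ forces $y\le A/2$ and $\tilde y>A$. The integrand of $\mathcal L_j$ is then bounded below. Both $S_j$ and $S_j+t$ lie in $B_j$, so by (5.6), for all $t$,
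$$E[F(t)\mid\mathcal H]\ge A^{-2}\big(|J_1|/m-2W\big)-C\mathcal L .$$
By Lemma 3, for large $V$ the right side exceeds $1/(5A^2)$ with probability at least $1-\delta/3$.

The matrix of (4.3) has entries $b^{-d}\int\varphi\varphi'F$. Given $\mathcal H$, these are averages of bounded independent variables. Apply Hoeffding's inequality and a union bound over the cubes. With probability at least $1-\delta/2$, all these matrices have smallest eigenvalue at least $1/(10A^2)$.

*Conclusion.* Let $T_Q$ be the Taylor polynomial of $G$ at the centre of $Q$, so that $|G-T_Q|\le Cr$ on $Q$. Put $H''=m^{-1}\sum_{j\in J_1}H_j''$. By (4.3),
$$b^{-d}\int(p_Q-T_Q)\varphi F=\frac1m\sum_{j\in J_1}Z_j(\varphi)+b^{-d}H''(\varphi)+b^{-d}\int(G-T_Q)\varphi F .$$
On the invertibility event it follows that
$$\sup_Q|\widehat G-G|\le C\Big(\max_{\varphi\text{ on }Q}|\zeta(\varphi)|+\mathcal L+b^{-d}\|H''\|+r\Big).$$
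By Lemma 3 and (5.5), the two middle terms have expectation at most $Cr$ on $\Omega_0$. Markov's inequality, the variance bound for $\zeta$ and (5.8) now give (4.4). ∎

### 5.4 Proof of Theorem 4.3

*Two paths of potentials.* Take the positive Bessel kernel with Fourier transform $\langle k\rangle^{-2a}$. Multiply it by a non-zero, smooth, non-negative, positive definite function supported in $B(o,\frac12)$, and call the product $q_0$. Peetre's inequality gives $\mathcal Fq_0\asymp\langle k\rangle^{-2a}$. Since $2a>s+d$, we have $q_0\in C^s$.

Scale $q_0$ so that $q_0\le\frac14$ and $g_0=-\log(1-q_0)$ satisfies $\|g_0\|_{C^s}\le M/2$. Assume that $c_0\le\frac12\inf_k\langle k\rangle^{2a}\mathcal Fq_0(k)$. Writing $q_\tau=1-e^{-g_\tau}$, we use two paths.

(i) $g_\tau=g_0+\tau h$, where $h\ge0$ is smooth, even and supported in the unit ball, with $h(t)=1$.

(ii) $q_\tau(x)=q_0(x)+\tau\ell^s\big[3q_0(x/\ell)+q_0((x-t)/\ell)+q_0((x+t)/\ell)\big]$, where $\ell=(1-\|t\|)r^{1/s}$.

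On path (i), $q_\tau-q_0=(1-q_0)(1-e^{-\tau h})$ has Fourier transform $O(\tau\langle k\rangle^{-2a})$. On path (ii), the transform of $q_\tau-q_0$ is $\tau\ell^{s+d}(3+2\cos k\cdot t)\,\mathcal Fq_0(\ell k)$. So for $0\le\tau\le\tau_0$, with $\tau_0$ a small constant, both paths lie in $\mathcal G$ and satisfy Condition $\mathcal E(a,c_0)$. Moreover, for some $\alpha_\tau\ge0$,
$$\mathcal Fq_\tau(k)\asymp\langle k\rangle^{-2a}+\alpha_\tau\langle\ell k\rangle^{-2a}.\tag{5.9}$$

*Information on a torus.* Work on the torus $\mathbb T$ of side $K(L+1)$, with $K$ an integer. Choose $\beta_\tau$ so that the intensity equals $\rho$. The function $\beta_\tau$ is smooth by the implicit function theorem, and $\rho\le\beta_\tau\le\rho e^{C\rho}$ by Jensen's inequality. With $\dot g=\partial_\tau g_\tau$, put
$$U=\sum_{\{u,v\}\subset X}\dot g(u-v)-\rho N\int\dot g,\qquad\text{so that}\qquad D_uU=\dot g*\nu(u).$$
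Let $U^\perp$ be the residual of $U$ after linear regression on $N$. The score is uncorrelated with $N$ because the intensity is constant along the path. Hence, for bounded $\Phi$,
$$\partial_\tau E_\tau\Phi=-\operatorname{Cov}(\Phi,U^\perp),\qquad\operatorname{Var}U^\perp\le\operatorname{Var}U .$$

On path (i), two applications of the second inequality in (5.1) give
$$\operatorname{Var}U\le CE\|h*\nu\|_{H^a}^2\le C|\mathbb T|\sum_{|\alpha|\le\lceil a\rceil}\operatorname{Var}\langle\partial^\alpha h,X\rangle\le C|\mathbb T|.\tag{5.10}$$

On path (ii), the first inequality in (5.1) gives $\operatorname{Var}U\le\rho|\mathbb T|\,E[Y\langle\dot g,\nu\rangle^2]$. The law $Y\,dP$ is Gibbs with activity function $\beta_\tau G_\tau$. By (5.2), its intensity $\rho_2/\rho$ is at most $C\rho$. Under this law, $\langle\dot g,\nu\rangle$ thus has mean $O(\rho\int\dot g)$ and, by (5.1), variance $O(\rho\int\dot g^2)$. We have $0\le\dot g\le C\ell^s$, and the support of $\dot g$ has volume at most $C\ell^d$. Therefore
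$$\operatorname{Var}U\le C|\mathbb T|\,\rho^2\ell^{2s+d}(1+\rho\ell^d).\tag{5.11}$$

*Information in the window.* Let $\Phi\in[0,1]$ depend only on $X\cap\Lambda$. Its $K^d$ translates $\Phi_i$ by multiples of $L+1$ depend on cubes $\Lambda_i$ at mutual distance at least $1$. We show that
$$\operatorname{Var}\sum_i\Phi_i\le CK^d.\tag{5.12}$$

Given signs $\omega_i=\pm1$, choose a smooth function $\chi$ with $|\chi|\le1$ and $\chi=\omega_i$ on $\Lambda_i$. Its derivatives can be bounded independently of $K$, $L$ and the signs. Then
$$D_u\sum_i\Phi_i=\chi(u)\,D_u\sum_i\omega_i\Phi_i .$$

Multiplication by $\chi$ does not increase the first two terms of $\mathcal A$. It is also bounded for the norms with Fourier weight $\langle\ell k\rangle^{-2a}$, uniformly in $0<\ell\le1$. For integer $a$ this follows from Leibniz's rule and duality, and the general case follows by interpolation. Thus (5.9) gives $\mathcal A(\chi\xi)\le C\mathcal A(\xi)$. By Lemma 2,
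$$\operatorname{Var}\sum_i\Phi_i\le\sup_\xi\Big\{2\Big(D\sum_i\omega_i\Phi_i,\chi\xi\Big)_\lambda-C^{-1}\mathcal A(\chi\xi)\Big\}\le C\operatorname{Var}\sum_i\omega_i\Phi_i .$$
Averaging over independent uniform signs proves (5.12).

By translation invariance and Cauchy-Schwarz,
$$|\partial_\tau E_\tau\Phi|=K^{-d}\Big|\operatorname{Cov}\Big(\sum_i\Phi_i,U^\perp\Big)\Big|\le C\big(V\operatorname{Var}U/|\mathbb T|\big)^{1/2}.\tag{5.13}$$

*Conclusion.* If $r=V^{-1/2}$, follow path (i) up to $\tau=cV^{-1/2}$. Otherwise $\rho^2V\ell^{2s+d}\le1$ and $\rho\ell^d\le\rho^2r^{d/s}=(Vr^2)^{-1}\le1$, and we follow path (ii) up to $\tau=c$.

For small $c$, (5.10), (5.11) and (5.13) show that the laws of $X\cap\Lambda$ at the two ends of the path are within $\frac12$ in total variation. The two values of $G(t)$ differ by at least $c'r$. Let $K\to\infty$ along a subsequence. This gives two laws in $\mathcal M_a(\rho)$, of intensity exactly $\rho$, with the same two properties. Le Cam's two-point inequality completes the proof. ∎

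### 5.5 Proof of Proposition 1

We may assume that $\rho$ is large. By Lemma 1, $\mu=\log\beta\ge c\rho$. The expected number of isolated points in $\Lambda$ is $V\beta\,P(X\cap B(o,1)=\emptyset)$. It suffices to bound this probability by $Ce^{-c\mu^2}$.

Since $g(o)=\max g>0$, we can cover $B(o,2)$ by finitely many cells within which all interactions are at least $g(o)/2$. Any $k$ points of this ball then have energy at least $ck^2-Ck$. Bounding the $k$th factorial moment gives
$$P\big(X(B(o,2))\ge k\big)\le(C\beta)^ke^{-ck^2}.$$
For $k=\lceil C'\mu\rceil$ with $C'$ large, this is at most $e^{-c\mu^2}$.

Let $\Omega$ be the event that $B(o,1)$ is empty and $X(B(o,2))<k$. The function $g$ is Lipschitz and vanishes outside the unit ball. So on $\Omega$ we have $g*X\le C$ throughout $B(o,1/k)$. Inserting $l$ points in this small ball and using the iterated GNZ formula gives
$$1\ge P(\Omega)\,\frac{(c\beta k^{-d})^l}{l!}\,e^{-Ml^2/2}.$$
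The choice $l=\lfloor\mu/M\rfloor$ yields $P(\Omega)\le\exp\{-\mu^2/(2M)+O(\mu\log\mu)\}$. ∎

### 5.6 Proof of Theorem 4.4

Choose a smooth even $g_0\ge0$, supported in $[-1,1]$, with $g_0=0$ on $[-0.1,0.1]$ and $g_0\ge7$ for $0.2\le|x|\le0.9$. Choose a smooth even $h$ with values in $[0,1]$, supported in $0.45\le|x|\le0.55$, with $h(\frac12)=1$. Put $g_\tau=g_0+\tau h$ for $0\le\tau\le1$, and fix $\beta\ge1$.

Let $\Xi(T)$ be the partition function of an interval of length $T$ with free boundary, normalized so that the empty configuration has weight one.

*Regeneration.* Consider the process on $[-T,T]$. Given the configuration to the left of $x$, the interval $(x,x+1]$ is empty with probability at least
$$\Xi(T-x-1)/\Xi(T-x)\ge e^{-\beta}.\tag{5.14}$$
After an empty unit interval, the process is independent of its past. Processes with different pasts can therefore be coupled at each unit step with probability at least the left side of (5.14). The same holds in the reverse direction.

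The bound $e^{-\beta}$ is valid for any boundary condition. The coupling therefore gives a unique Gibbs law $P_\tau$ on the line, which is stationary and depends continuously on $\beta$. It also shows that $(\log\Xi)'(T)$, the intensity at an endpoint of the interval, has a limit $p$. Thus $\Xi(T+l)/\Xi(T)\to e^{pl}$.

Points confined to $\bigcup_i[1.1i,\,1.1i+0.1]$ do not interact. Hence $p\ge\beta/11$.

*Informative pairs are rare.* Let $0.45\le v-u\le0.55$ and $I=u+[-0.9,1.35]$. Every $x\in I$ satisfies $g_\tau(x-u)+g_\tau(x-v)\ge7$. So the product density at $(u,v)$ is at most $\beta^2Ee^{-7X(I)}$.

Let $T_1,T_2$ be the lengths of the two components of $[-T,T]\setminus I$. Drop the interactions involving $I$ in the numerator, and impose one empty unit interval in the denominator. This gives
$$Ee^{-7X(I)}\le\frac{\Xi(T_1)\,\Xi(T_2)\exp(2.25\,e^{-7}\beta)}{\Xi(T_1)\,\Xi(T_2+1.25)}\longrightarrow\exp(2.25\,e^{-7}\beta-1.25p)\le e^{-1.2p}$$
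as $T\to\infty$.

*Comparison of the laws.* Let $U_i$ be the sum of $h(v-u)$ over pairs $u<v$ of $X$ with $u\in[i,i+1)$. Let $\Phi\in[0,1]$ depend only on $X\cap\Lambda$. In finite volume,
$$\partial_\tau E_\tau\Phi=-\sum_i\operatorname{Cov}(\Phi,U_i).$$
Let $n_i$ be the integer part of the distance from $[i,i+2]$ to $\Lambda$. The $i$th covariance is bounded in absolute value by $EU_i$ times the probability that the coupling fails for $n_i$ steps. It is therefore at most $\beta^2(1-e^{-\beta})^{n_i}$, which is summable. By (5.14) and the bound on pairs, its upper limit as $T\to\infty$ is at most $\beta^2e^{-1.2p}(1-e^{-p})^{n_i}$.

Integrate over $\tau$ and use dominated convergence. We obtain
$$|E_1\Phi-E_0\Phi|\le C\sup_\tau\,(V+e^p)\beta^2e^{-1.2p}\le CV\beta^2e^{-\beta/55}.\tag{5.15}$$

The intensity of $P_0$ is continuous in $\beta$ and is at most $\beta$. It is unbounded, because it equals $\beta\,\partial_\beta p$ and $p\ge\beta/11$. We can thus choose $\beta\ge\rho$ so that it equals $\rho$.

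Apply (5.15) on a fixed interval. Cauchy-Schwarz and Poisson domination then show that the intensity of $P_1$ is $\rho+o(1)$. Finally, $\beta^2e^{-\beta/55}\le Ce^{-\rho/60}$. ∎
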